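\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfg}{{\boldsymbol g}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\etal}{\emph{et al.}}

\begin{document}

\title{Subblock-Constrained Codes Near the Generalized Sphere-Packing Bound:
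Single Errors and High-Energy Subblocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct codes that nearly meet the generalized sphere-packing bound under subblock constraints.
Codewords have $m$ subblocks of length $L$, each of weight exactly $w$ in a
\emph{constant subblock-composition code} (CSCC) and at least $w$ in a
\emph{subblock energy-constrained code} (SECC), where $L/2\le w<L$.
For single-error-correcting SECCs, we show that the bound is tight within an absolute constant factor
for all $m$, $L$ and $w$, and within a factor $2e+o(1)$ when $m\to\infty$ with $L$ and $w$ fixed.
Correcting one error therefore costs $\log\max\{L,m(L-w)\}+O(1)$ bits on top of the constraint,
whereas averaging over cosets of a Hamming code gives $\log(mL)+O(1)$.
For $w=L-1$ and any number $t\le m$ of errors, the bound is tight within a factor depending only on $t$.
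Finally, for fixed $L-w$ and relative distance at most $2/L$, we determine the asymptotic rates of
CSCCs and SECCs up to $o(1)$ bits per subblock as $L\to\infty$.
Both rates agree with the generalized sphere-packing bound to this accuracy.
When $L-w=2$, the same holds at all relative distances.
\end{abstract}

\section{Introduction}

In a subblock-constrained code, a local requirement is imposed separately on each of the
consecutive segments of a codeword. Such requirements arise when a receiver draws its power from
the signal it decodes~\cite{TMV16}, and in the design of physically unclonable functions~\cite{Chee14}.
Two binary classes have received particular attention.
\emph{Constant subblock-composition codes} (CSCCs), also called multiply constant-weight codes,
prescribe the weight of every subblock. \emph{Subblock energy-constrained codes} (SECCs) prescribe
a lower bound on that weight.

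Kiah, Tandon and Motani~\cite{KTM19} bounded the sizes of these codes with the
\emph{generalized sphere-packing bound}, a linear program developed in~\cite{KK13,FVY15,CK16}.
They solved the program for single- and double-error-correcting CSCCs, and for single-error-correcting
SECCs in two special cases. They also used it to improve the rate bounds of~\cite{TKM18}.
This leaves open how close the program comes to the size of an optimal code.

The standard lower bounds do not answer this question when the subblocks have high energy, that is, few zeros.
Averaging over the translates of an unconstrained code~\cite[Prop.~6]{TKM18} pays for an error in any of
the $n$ coordinates, although most of these errors violate the constraint and reveal their own subblock.
For one error, the resulting guarantee can fall below the generalized sphere-packing bound by a
factor of order $\sqrt n$.
At linear distance, Gilbert--Varshamov bounds were studied in~\cite{TKM18,WWSG15,GK24}, and
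concatenation with algebraic geometry codes goes back to Ericson and Zinoviev~\cite{EZ87}.
Both leave a gap (see Example~\ref{exa:rate}).
Hypergraph matching methods give asymptotically optimal constant-weight codes~\cite{Rodl85,LS24},
but there the total weight is fixed, while here it grows with the number of subblocks.
We refer to~\cite{NCI20} for efficient SECC encoders and to~\cite{RK23} for Delsarte-type bounds.

In this paper, we show that the generalized sphere-packing bound gives the size of an optimal
single-error-correcting SECC \emph{up to an absolute constant}, whenever the weight threshold is at least half
the subblock length. The codes are nonlinear: a word is selected according to the linear dependencies
among random vectors attached to its zeros. When each subblock has at most one zero, we also treat
any fixed number of errors.

We then turn to rates. Suppose that the permitted number of zeros per subblock is fixed and that the code
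corrects at most one error per subblock on average, with no restriction on where the errors fall.
We show that, as the subblock length grows, the rates of CSCCs and SECCs meet the generalized
sphere-packing bound \emph{up to a vanishing number of bits per subblock}.
The proof embeds the subblocks in the rank metric and applies the sum-rank codes of
Berardini and Caruso~\cite{BC24}.

\section{Generalized Sphere-Packing Bound}

Let $\tau$ be the Hamming distance on $\{0,1\}^n$, and let $\cS\subseteq\{0,1\}^n$.
We write $A(n,d;\cS)$ for the largest size of a subset of $\cS$ with pairwise distances at least $d$.
With $t=\floor{(d-1)/2}$, define
\begin{equation}\label{eq:lp}
A^*(n,d;\cS)\triangleq\min\Big\{\sum_{\bfy\in\{0,1\}^n}Y_\bfy\;:\;
Y_\bfy\ge0,\ \ \sum_{\bfy:\,\tau(\bfx,\bfy)\le t}Y_\bfy\ge1\ \mbox{ for all }\bfx\in\cS\Big\}.
\end{equation}

\begin{theorem}[Fazeli \etal~\cite{FVY15}, Cullina and Kiyavash~\cite{CK16}]\label{thm:gsp}
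We have $A(n,d;\cS)\le A^*(n,d;\cS)$.
\end{theorem}

We use the feasible points of~\cite[Thm.~2]{KTM19}. If every $\bfx\in\cS$ is within distance $t$ of at least
$V\ge1$ words of a set $\tilde\cS$, then giving weight $1/V$ to each word of $\tilde\cS$ shows that
\begin{equation}\label{eq:tilde}
A^*(n,d;\cS)\le|\tilde\cS|/V.
\end{equation}

\subsection{Subblock-Constrained Codes}

Throughout, $n=mL$ and $L/2\le w\le L-1$, and logarithms have base two.
Let $\cC(m,L,w)$ and $\cS(m,L,w)$ be the sets of words whose $m$ subblocks of length $L$ have weight
exactly $w$ and at least $w$, respectively. Set
\begin{align*}
C(m,L,d,w)&\triangleq A(mL,d;\cC(m,L,w)),\\
S(m,L,d,w)&\triangleq A(mL,d;\cS(m,L,w)),\\
S^*(m,L,d,w)&\triangleq A^*(mL,d;\cS(m,L,w)).
\end{align*}
By Theorem~\ref{thm:gsp}, $C(m,L,d,w)\le S(m,L,d,w)\le S^*(m,L,d,w)$.

It is convenient to \emph{identify a word with its set of zeros}. A word is then a set
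$\bfx\subseteq[m]\times[L]$, its $b$th subblock is a set $\bfx_b\subseteq[L]$, and $\tau$ is the size of
the symmetric difference. We write
\[
k\triangleq L-w,\qquad \binom{L}{\le j}\triangleq\sum_{i=0}^j\binom Li,
\]
and from now on we abbreviate $\cS(m,L,w)$ to $\cS$. Thus $\bfx\in\cS$ if and only if $|\bfx_b|\le k$ for all $b$,
and $|\cS|=\binom{L}{\le k}^m$.

For a subblock $u\subseteq[L]$ with $|u|\le k$, let $D(u)$ be the number of permitted subblocks at distance one
from $u$. Hence $D(u)=L$ if $|u|<k$, and $D(u)=k$ if $|u|=k$. Let $\Delta$ be the average of $D(u)$ over all
permitted $u$. Each adjacent pair consists of a set and one of its maximal proper subsets, so
$\sum_uD(u)=2\sum_u|u|$ and
\begin{equation}\label{eq:Delta}
\Delta\le2k .
\end{equation}

We prove the following.
\begin{enumerate}[(A)]
\item \emph{A fixed number of errors} (Section~\ref{sec:fixed}).
\begin{itemize}
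\item For all $m$, $L$, $w$ as above, $S^*(m,L,3,w)\le44\,S(m,L,3,w)$, and both sides have order $|\cS|/\max\{L,mk\}$.
For fixed $L$ and $w$, the factor $44$ improves to $2e+o(1)$ as $m\to\infty$.
\item For $w=L-1$ and $t\le m$, both $S(m,L,2t+1,w)$ and $S^*(m,L,2t+1,w)$ equal $|\cS|/\max\{L,m\}^t$ up to factors
depending only on $t$.
\end{itemize}
\item \emph{A linear number of errors} (Section~\ref{sec:rate}).
Fix $k$ and let the relative distance be $2s/L$, where $0<s<k$. If $s\le1$, the asymptotic rates given by
$C$, $S$ and $S^*$ are all $\log\binom Lk-s\log L+o(1)$ bits per subblock as $L\to\infty$.
For $k=2$, we determine these rates to the same accuracy for every $s$.
\end{enumerate}

Both parts use the next upper bound. For CSCCs, a bound of this shape follows from Johnson's argument
(see~\cite{Chee14,KTM19}). For SECCs, we must check that a subblock with fewer than $k$ zeros still
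has a large enough ball.

\begin{proposition}\label{prop:product}
Let $t=\floor{(d-1)/2}$, and let $t_1,\ldots,t_m\in\{0,\ldots,k\}$ have sum at most $t$. Then
\[
S^*(m,L,d,w)\le\prod_{b=1}^m\binom{L}{\le k-t_b}\Big/\binom{k}{t_b}.
\]
\end{proposition}

\begin{IEEEproof}
We apply \eqref{eq:tilde} with $\tilde\cS=\{\bfy:|\bfy_b|\le k-t_b\mbox{ for all }b\}$.
It suffices to show that, for $|u|\le k$ and $0\le j\le k$, at least $\binom kj$ subsets of $[L]$ have size at
most $k-j$ and distance at most $j$ from $u$.

Fix $z\subseteq[L]\setminus u$ with $|z|=k-|u|$. Given a $j$-subset $E$ of $u\cup z$, put $\ell=|E\cap z|$ and
\[
y=\begin{cases}(u\setminus E)\cup(E\cap z),&\mbox{if }\ell\le|z|-\ell,\\
(u\setminus E)\cup(z\setminus E),&\mbox{otherwise.}\end{cases}
\]
To obtain $y$ from $u$, we remove $j-\ell$ elements and add $\min\{\ell,|z|-\ell\}$ elements.
So $\tau(u,y)\le j$ and $|y|\le|u|-j+|z|=k-j$.
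The set $y$ determines $E\cap u$, hence $\ell$, and hence $E$. The $\binom kj$ choices of $E$ therefore give distinct sets.
\end{IEEEproof}

\section{Matching Bounds for a Fixed Number of Errors}\label{sec:fixed}

The single-error problem is easy for CSCCs. Fixing the sum of the zero positions modulo $L$, as in
Graham and Sloane~\cite{GS80}, gives $C(m,L,4,w)\ge\binom Lw^m/L$. This is within a factor of two of the bound
$\binom Lw^m/(w+1)$ in~\cite{KTM19}. For SECCs, an error need not violate the constraint, so the decoder must
also find the affected subblock. The next theorem determines the cost of doing so.

\begin{theorem}\label{thm:single}
Let $m\ge1$ and $L/2\le w\le L-1$, and put $M=\max\{L,m(L-w)\}$.
\begin{enumerate}[(i)]
\item We have
\[
\frac{|\cS|}{22M}\le S(m,L,3,w)\le S^*(m,L,3,w)\le\frac{2|\cS|}{M}.
\]
\item If $L$ and $w$ are fixed and $m\to\infty$, then
\[
\Big(\frac1{2e}-o(1)\Big)\frac{|\cS|}{\Delta m}\le S(m,L,3,w)\le S^*(m,L,3,w)\le(1+o(1))\frac{|\cS|}{\Delta m}.
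\]
\end{enumerate}
\end{theorem}

\subsection{An Upper Bound for Many Subblocks}

\begin{proposition}\label{prop:many}
For every $t\ge1$, we have $S^*(m,L,2t+1,w)\le2^t|\cS|\big/\binom{mk+t}{t}$.
\end{proposition}

\begin{IEEEproof}
Set $Y_\bfy=1/\binom{|\bfy|+t}{t}$ for $\bfy\in\cS$, and $Y_\bfy=0$ otherwise. Let $\bfx\in\cS$.
If $|\bfx|\ge t$, the subsets of $\bfx$ of size $|\bfx|-t$ have total weight one.
If $|\bfx|<t$, the ball around $\bfx$ contains the empty set, which has weight one. So this point is feasible for \eqref{eq:lp}.

For uniform $\bfy\in\cS$, the sizes $|\bfy_b|$ are independent, and $\Pr(|\bfy_b|=j)$ is proportional to
$\binom Lj$ for $0\le j\le k$. The ratio $\binom Lj/\binom kj$ increases with $j$, so $|\bfy_b|$ stochastically dominates a
binomial variable with parameters $k$ and $1/2$. Since $Y_\bfy$ decreases with $|\bfy|$,
\[
\frac1{|\cS|}\sum_\bfy Y_\bfy\le2^{-mk}\sum_{i=0}^{mk}\frac{\binom{mk}{i}}{\binom{i+t}{t}}
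=2^{-mk}\sum_{i=0}^{mk}\frac{\binom{mk+t}{i+t}}{\binom{mk+t}{t}}\le\frac{2^t}{\binom{mk+t}{t}},
\]
as required.
\end{IEEEproof}

\subsection{Codes Correcting a Single Error}

Our starting point is a well-known fact: the circuit-hyperplanes of a matroid form a constant-weight
code of distance four. This connection is used to count matroids~\cite{Knuth74,BPP15}.
We use it to obtain codes from random matroids.

Let $q\ge L$ be a prime power, and let $\alpha_1,\ldots,\alpha_L\in\F_q$ be distinct.
Choose vectors $\bfg$ and $\bfg_{b,j}$, for $b\in[m]$ and $0\le j<k$, independently and uniformly from $\F_q^{mk}$.
To the position $(b,i)$, we attach the vector
\begin{equation}\label{eq:vectors}
\bfv_{(b,i)}\triangleq\alpha_i^k\,\bfg+\sum_{j=0}^{k-1}\alpha_i^j\,\bfg_{b,j}.
\end{equation}
Write $\bfv^{[K]}\in\F_q^K$ for the first $K$ coordinates of a vector $\bfv$.

\begin{definition}
Let $\bfx\in\cS$ be nonempty, let $K=|\bfx|$, and let $H_\bfx$ be the span of the vectors $\bfv_a^{[K]}$ with $a\in\bfx$.
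We call $\bfx$ \emph{good} if
\begin{enumerate}[(G1)]
\item the family $(\bfv_a^{[K]})_{a\in\bfx}$ is linearly dependent, while each proper subfamily is independent; and
\item $\bfv_c^{[K]}\notin H_\bfx$ for every position $c\notin\bfx$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:distance}
If $\bfx$ and $\bfx'$ are distinct good words with $|\bfx'|\ge|\bfx|$, then $|\bfx'\setminus\bfx|\ge2$.
\end{lemma}

\begin{IEEEproof}
Otherwise $\bfx'\setminus\bfx=\{c\}$ for some $c$. By (G1) for $\bfx'$, the vector $\bfv_c^{[|\bfx'|]}$ is a linear
combination of the vectors $\bfv_a^{[|\bfx'|]}$ with $a\in\bfx'\setminus\{c\}\subseteq\bfx$.
Keeping only the first $|\bfx|$ coordinates gives $\bfv_c^{[|\bfx|]}\in H_\bfx$, contrary to (G2).
\end{IEEEproof}

Condition (G2) involves at least $mL/2$ positions. If all the vectors were chosen independently, we would
need $q$ of order $mL$ for it to hold with constant probability. The purpose of \eqref{eq:vectors} is that
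a single event settles (G2) in all the subblocks that have $k$ zeros.

\begin{lemma}\label{lem:prob}
For every nonempty $\bfx\in\cS$,
\begin{equation}\label{eq:prob}
\Pr(\bfx\mbox{ is good})\ge\frac{q-1}{q^2}\prod_{b=1}^m\Big(1-\frac{D(\bfx_b)}{q}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Any $k$ of the vectors $(1,\alpha_i,\ldots,\alpha_i^{k-1})$ are linearly independent. Consequently,
\begin{equation}\label{eq:indep}
\mbox{for each $\bfy\in\cS$, the vectors $\bfg$ and $\bfv_a$, $a\in\bfy$, are independent and uniformly distributed.}
\end{equation}
Let $K=|\bfx|$, and truncate all vectors to their first $K$ coordinates.

Condition (G1) holds exactly when the first $K-1$ vectors of $\bfx$ are linearly independent and the last is a combination of them
with no zero coefficient. Since $\sum_{i\ge2}q^{-i}\le1/q$, its probability is
\[
\prod_{i=2}^K(1-q^{-i})\cdot\frac{(q-1)^{K-1}}{q^K}\ \ge\ \frac1q\Big(1-\frac1q\Big)^{K}.
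\]
Fix values of $(\bfv_a)_{a\in\bfx}$ that satisfy (G1). Then $H_\bfx$ is the kernel of a nonzero linear form $\lambda$ on $\F_q^K$.
By \eqref{eq:indep}, we have $\lambda(\bfg)\ne0$ with conditional probability $1-1/q$. Fix such a value of $\bfg$ as well.

Suppose that $|\bfx_b|=k$. The polynomial $\lambda(\bfg)X^k+\sum_{j<k}\lambda(\bfg_{b,j})X^j$ has degree $k$, and its value at
$\alpha_i$ is $\lambda(\bfv_{(b,i)})$. It vanishes at the $k$ points $\alpha_i$ with $i\in\bfx_b$, and so at no other point.
Thus (G2) holds throughout subblock $b$.

Suppose that $|\bfx_b|<k$, and let $c\notin\bfx$ be a position in subblock $b$. Then $\bfx\cup\{c\}\in\cS$, so by \eqref{eq:indep}
the conditional probability that $\lambda(\bfv_c)=0$ is $1/q$. Thus (G2) holds throughout subblock $b$ with conditional probability at
least $1-(L-|\bfx_b|)/q$.

In either case, the conditional probability is at least $1-(D(\bfx_b)-|\bfx_b|)/q$.
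Once $\bfg$ is fixed, the remaining conditioning constrains each tuple $(\bfg_{b,j})_{j<k}$ separately, so the subblocks are conditionally
independent. Therefore
\[
\Pr(\bfx\mbox{ is good})\ge\frac1q\Big(1-\frac1q\Big)\prod_{b=1}^m\Big(1-\frac1q\Big)^{|\bfx_b|}\Big(1-\frac{D(\bfx_b)-|\bfx_b|}{q}\Big).
\]
The $b$th factor is at least $1-D(\bfx_b)/q$, which is nonnegative because $q\ge L$.
\end{IEEEproof}

\begin{proposition}\label{prop:single}
For every prime power $q\ge L$,
\[
S(m,L,3,w)\ge\frac{q-1}{2q^2}\Big(1-\frac\Delta q\Big)^m|\cS|.
\]
\end{proposition}

\begin{IEEEproof}
Summed over all $\bfx\in\cS$, the right side of \eqref{eq:prob} factors over the subblocks and equals
$W\triangleq(q-1)q^{-2}(1-\Delta/q)^m|\cS|$. The empty set contributes at most $1/4$ to this sum.
Hence, for some choice of the vectors, there are at least $W-1/4$ good words.

For $r\in\{0,1,2,3\}$, let $\cD_r$ consist of the good words whose size is congruent to $r$ or $r+1$ modulo four.
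The sizes of two words of $\cD_r$ differ by zero, by one, or by at least three.
In the first two cases, Lemma~\ref{lem:distance} gives distance at least four and three, respectively.
In the last case, the distance is at least the difference of the sizes. So each $\cD_r$ has distance at least three.

All words of $\cD_3$ have size at least three, so we may add the empty set to $\cD_3$.
Every good word lies in two of the four codes, and their sizes now sum to at least $2(W-1/4)+1\ge2W$.
One of them has at least $W/2$ words.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:single}]
(i) Let $q$ be the power of two with $3M\le q<6M$. Then $(q-1)/q\ge5/6$, and \eqref{eq:Delta} gives $(1-\Delta/q)^m\ge1-2M/q$.
The expression $(1-2M/q)/(2q)$ is concave in $1/q$ and equals $1/(18M)$ at both $q=3M$ and $q=6M$.
So Proposition~\ref{prop:single} gives $S(m,L,3,w)\ge5|\cS|/(108M)\ge|\cS|/(22M)$.

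For the upper bound, Proposition~\ref{prop:many} gives $S^*(m,L,3,w)\le2|\cS|/(mk)$.
Next, $\binom L{j-1}\le\frac{k}{w+1}\binom Lj$ for $1\le j\le k$, so $\binom L{\le k-1}\le\frac k{w+1}\binom L{\le k}$.
Proposition~\ref{prop:product} with $(t_1,\ldots,t_m)=(1,0,\ldots,0)$ then gives $S^*(m,L,3,w)\le|\cS|/(w+1)\le2|\cS|/L$.

(ii) By the prime number theorem, there is a prime $q=(1+o(1))\Delta m$. For this choice $(1-\Delta/q)^m\to1/e$, and
Proposition~\ref{prop:single} gives the lower bound.

For the upper bound, fix $0<\epsilon<1$. A word $\bfx\in\cS$ has $\sum_bD(\bfx_b)$ neighbors in $\cS$.
By Hoeffding's inequality, the fraction of words with fewer than $(1-\epsilon)\Delta m$ neighbors is exponentially small in $m$.
Give every word of $\cS$ the weight $1/((1-\epsilon)\Delta m)$, and add one to the weight of each exceptional word.
This point is feasible for \eqref{eq:lp} and has value $(1+o(1))|\cS|/((1-\epsilon)\Delta m)$. Now let $\epsilon\to0$.
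\end{IEEEproof}

\begin{example}
Let $m=100$, $L=64$ and $w=62$, so that $\Delta=8192/2081$. With $q=397$, Proposition~\ref{prop:single} gives
$S(100,64,3,62)\ge|\cS|/2157$. Averaging over the cosets of the shortened Hamming code of length $6400$ gives $|\cS|/8192$.
\end{example}

\begin{remark}\hfill
\begin{enumerate}[(i)]
\item By the Hamming bound, averaging over the translates of an unconstrained single-error-correcting code never guarantees
more than $|\cS|/(mL+1)$ words. Theorem~\ref{thm:single} gains a factor of order $\min\{m,L/k\}$ over this.
The gain has order $\sqrt n$ when $m=L$ and $k$ is fixed.
\item Given the vectors \eqref{eq:vectors}, membership in $\cD_r$ can be tested by Gaussian elimination.
Testing the received word and its $n$ neighbors therefore corrects one error in polynomial time.
\end{enumerate}
\end{remark}

\subsection{Several Errors when $w=L-1$}

When each subblock has at most one zero, a Reed--Solomon code can replace the random vectors, and we can correct more errors.
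The construction is a variant of the Kautz--Singleton concatenation~\cite{KS64} (see also~\cite{XC15}).
Only $L$ of the field elements are represented in a subblock, and every other element produces the all-one subblock.

\begin{theorem}\label{thm:several}
Let $L\ge2$ and $1\le t\le m$, and put $M=\max\{L,m\}$. Then
\[
\frac{1}{2^{t+2}(2t+1)}\cdot\frac{(L+1)^m}{M^t}\le S(m,L,2t+1,L-1)\le S^*(m,L,2t+1,L-1)\le2^t\,t!\cdot\frac{(L+1)^m}{M^t}.
\]
\end{theorem}

\begin{IEEEproof}
If $M=m$, the upper bound follows from Proposition~\ref{prop:many}. If $M=L$, apply Proposition~\ref{prop:product} with
$t_1=\cdots=t_t=1$ and all other $t_b=0$, which gives $(L+1)^{m-t}$.

For the lower bound, let $q$ be the power of two with $M\le q<2M$. Fix distinct $\alpha_1,\ldots,\alpha_L\in\F_q$ and distinct
$\beta_1,\ldots,\beta_m\in\F_q$, and choose $\rho_1,\ldots,\rho_m\in\F_q$ independently and uniformly. For $f\in\F_q[X]$, put
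\[
\bfx_f\triangleq\{(b,i):f(\beta_b)=\rho_b+\alpha_i\}\in\cS.
\]
For each $f$, the event $|\bfx_f|=K$ has probability $p_K\triangleq\binom mK(L/q)^K(1-L/q)^{m-K}$.

For $t<K\le m$, let $\cD_K=\{\bfx_f:\deg f<K-t,\ |\bfx_f|=K\}$. Two distinct polynomials of degree less than $K-t$ agree in at most
$K-t-1$ points. Their words in $\cD_K$ are thus distinct and have distance at least $2t+2$, and the expected size of $\cD_K$ is $q^{K-t}p_K$.
For $0\le K\le t$, let $\cD_K$ consist of one word of $\cS$ of size $K$, so that $|\cD_K|\ge q^{K-t}p_K$.
For some choice of the $\rho_b$, we then have
\[
\sum_{K=0}^m|\cD_K|\ge\sum_{K=0}^mq^{K-t}p_K=\frac{(L+1-L/q)^m}{q^t}\ge\frac{(L+1)^m}{q^t}\Big(1-\frac1q\Big)^m\ge\frac{(L+1)^m}{4(2M)^t}.
\]
The union of the $\cD_K$ over a residue class of $K$ modulo $2t+1$ has distance at least $2t+1$. We take the largest such union.
\end{IEEEproof}

\section{Matching Bounds on Asymptotic Rates}\label{sec:rate}

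Following~\cite{TKM18,KTM19}, we fix $L$ and $w$, let $m$ grow, and define
\[
\gamma(L,\delta,w/L)\triangleq\limsup_{m\to\infty}\frac{\log C(m,L,\floor{mL\delta},w)}{mL}.
\]
The rates $\sigma(L,\delta,w/L)$ and $\sigma^*(L,\delta,w/L)$ are defined in the same way from $S$ and $S^*$.
We omit the arguments when they are clear. Put
\[
s\triangleq\delta L/2,
\]
so that the code corrects about $sm$ errors. No two words of $\cS$ have distance more than $2km$, and we consider $0<s<k$.
Let $\Lambda$ be the continuous function that is linear between consecutive integers and satisfies $\Lambda(j)=\log j!$ for
integers $j\ge0$.

\begin{theorem}\label{thm:rate}
Fix $k\ge1$, and let $w=L-k$ and $\delta=2s/L$. As $L\to\infty$, uniformly for $0<s<k$,
\begin{equation}\label{eq:sandwich}
\max\Big\{\log\binom Lk-s\log L,\ (k-s)\log\frac Lk\Big\}-o(1)\le L\gamma\le L\sigma\le L\sigma^*\le\log\binom Lk-s\log L+\Lambda(s)+o(1).
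\end{equation}
In particular, each of $L\gamma$, $L\sigma$ and $L\sigma^*$ equals
\begin{enumerate}[(i)]
\item $\log\binom Lk-s\log L+o(1)$ when $s\le1$;
\item $(k-s)\log(L/k)+o(1)$ when $s\ge k-1$.
\end{enumerate}
For $k=2$, the two cases cover all $0<s<k$.
\end{theorem}

The lower bound in (ii) is the classical concatenation bound~\cite{EZ87}. It splits each subblock into $k$ parts and puts one zero
in each part, so it uses only a fraction of about $k!/k^k$ of the subblocks. The new ingredient is the lower bound in (i), for which we
use almost all subblocks.

\subsection{Constant Subblock-Composition Codes}

Let $T$ be a prime power with $T^k\ge L$. Label the $L$ positions of a subblock by distinct pairs $(\alpha,y)\in\F_T\times\F_T^{k-1}$.
Let $\cU$ be the family of $k$-sets of positions whose first coordinates $\alpha$ are distinct.
At most $T^{k-1}$ positions share a first coordinate, so a union bound over pairs gives
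\begin{equation}\label{eq:U}
|\cU|\ge\Big(1-\binom k2\frac{T^{k-1}}{L}\Big)\binom Lk.
\end{equation}
For $u\in\cU$, let $Z(u)\in\F_T^{k\times k}$ be the matrix satisfying
\begin{equation}\label{eq:Z}
Z(u)\,(1,\alpha,\ldots,\alpha^{k-1})^{\top}=(\alpha^k,y)^{\top}\qquad\mbox{for all }(\alpha,y)\in u.
\end{equation}
It exists and is unique because the $k$ vectors on the left form a basis.

\begin{lemma}\label{lem:embed}
The map $Z$ is injective on $\cU$, and $\dim\ker(Z(u)-Z(u'))\ge|u\cap u'|$ for all $u,u'\in\cU$.
\end{lemma}

\begin{IEEEproof}
Let $(z_0,\ldots,z_{k-1})$ be the first row of $Z(u)$. By \eqref{eq:Z}, the $k$ first coordinates occurring in $u$ are roots of
$X^k-\sum_jz_jX^j$, so they are all of its roots. For each root $\alpha$, the other rows give the corresponding $y$. Hence $Z(u)$ determines $u$.

For $(\alpha,y)\in u\cap u'$, the vector $(1,\alpha,\ldots,\alpha^{k-1})^\top$ lies in the kernel of $Z(u)-Z(u')$.
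These vectors are linearly independent.
\end{IEEEproof}

The passage from intersections to kernels resembles the lifting of rank-metric codes to subspace codes~\cite{SKK08}.
The entry $\alpha^k$ in \eqref{eq:Z} is what allows the matrix to determine the set of positions.

We next need long codes of matrices in which the kernels have small total dimension. Such codes are due to Berardini and Caruso~\cite{BC24};
see also~\cite{BBGM26}. The following version has weaker constants than theirs, and we prove it in the Appendix for completeness.

\begin{lemma}\label{lem:sumrank}
Suppose that some function field of genus $g$ over $\F_T$ has at least $m+2g+k+1$ rational places.
For every integer $J$ with $0\le J<km$, there is an $\F_T$-linear space $\cZ\subseteq(\F_T^{k\times k})^m$ of dimension at least
$kJ-k^2(3g+k)$ such that
\[
\sum_{b=1}^m\dim\ker Z_b\le J\qquad\mbox{for every nonzero }(Z_1,\ldots,Z_m)\in\cZ.
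\]
\end{lemma}

\begin{proposition}\label{prop:rate}
Let $p\ge5$ be a prime such that $T=p^2$ satisfies $T^k\ge L$, and suppose that $\cU$ is nonempty. For $0<s<k$,
\[
L\gamma(L,2s/L,w/L)\ge\log|\cU|-s\log T^k-\frac{3k^2\log T}{p-3}.
\]
\end{proposition}

\begin{IEEEproof}
There are function fields over $\F_{p^2}$ with genus $g\to\infty$ and $(p-1+o(1))g$ rational places~\cite{TVZ82}.
So Lemma~\ref{lem:sumrank} applies to infinitely many $m$, with $g/m\to1/(p-3)$.
For large such $m$, let $d=\floor{2sm}$ and $t=\floor{(d-1)/2}$, and take $\cZ$ with $J=km-t-1$.

Map each $\bfx\in\cU^m\subseteq\cC(m,L,w)$ to $(Z(\bfx_1),\ldots,Z(\bfx_m))$.
Suppose that distinct words $\bfx$ and $\bfx'$ are mapped into the same coset of $\cZ$.
By Lemma~\ref{lem:embed}, the difference of their images is a nonzero element of $\cZ$, and
\[
|\bfx\cap\bfx'|\le\sum_{b=1}^m\dim\ker\big(Z(\bfx_b)-Z(\bfx'_b)\big)\le km-t-1.
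\]
Hence $\tau(\bfx,\bfx')\ge2t+2\ge d$. The codimension of $\cZ$ is at most $k(t+1)+k^2(3g+k)$, so the most popular coset gives
\[
C(m,L,d,w)\ge|\cU|^m\,T^{-k(t+1)-k^2(3g+k)}.
\]
We take logarithms, divide by $m$, and use $t/m\to s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in \eqref{eq:sandwich}]
Let $p$ be the least prime with $p^{2k}\ge L$, and let $T=p^2$. As $L\to\infty$, we have $p\to\infty$, and $T^k/L\to1$ by the prime number theorem.
By \eqref{eq:U}, $|\cU|=(1-o(1))\binom Lk$. Proposition~\ref{prop:rate} now gives, uniformly in $s$,
\begin{equation}\label{eq:first}
L\gamma\ge\log\binom Lk-s\log L-o(1).
\end{equation}

For the second term, apply \eqref{eq:first} to subblocks of length $L'=\floor{L/k}$ with one zero each, and with any parameter
$s'\in(s/k,1)$ in place of $s$. Given such a code with $m'$ subblocks, append fewer than $k$ constant subblocks, merge the subblocks in groups of $k$,
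and pad each group with ones to length $L$. We obtain a code in $\cC(\lceil m'/k\rceil,L,w)$.
For large $m'$, its distance is at least $\floor{2s'm'}\ge2s\lceil m'/k\rceil$.
Hence $L\gamma\ge k(1-s')\log L'-o(1)$, with an error term independent of $s'$. We let $s'$ decrease to $s/k$.
\end{IEEEproof}

\subsection{Subblock Energy-Constrained Codes}

It remains to bound the linear program for the larger SECC space.

\begin{IEEEproof}[Completion of the proof of Theorem~\ref{thm:rate}]
For each integer $j$ with $0\le j\le k$, and with $k$ fixed,
\[
\log\left[\binom L{\le k-j}\Big/\binom kj\right]=\log\frac{L^{k-j}\,j!}{k!}+O(1/L)=\log\binom Lk-j\log L+\Lambda(j)+O(1/L).
\]
Let $d=\floor{2sm}$ and $t=\floor{(d-1)/2}$. In Proposition~\ref{prop:product}, choose $t_b\in\{\floor{t/m},\lceil t/m\rceil\}$ with sum $t$.
Since $\Lambda$ is linear between consecutive integers,
\[
\frac1m\log S^*(m,L,d,w)\le\log\binom Lk-\frac tm\log L+\Lambda(t/m)+O(1/L).
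\]
Letting $m\to\infty$ proves the upper bound in \eqref{eq:sandwich}.
Finally, $\Lambda(s)=0$ for $s\le1$, and $\Lambda(s)=\log k!-(k-s)\log k$ for $k-1\le s\le k$. These identities give (i) and (ii).
\end{IEEEproof}

\begin{example}\label{exa:rate}
Let $k\ge2$ and $0<s\le1$, and let $h$ be the binary entropy function. A ball of radius $2t\le d-1$ in $\cC(m,L,w)$ has at least
$\binom mt(kw)^t$ words. So the Gilbert--Varshamov bound for CSCCs falls short of $L\gamma$ by at least $h(s)+s\log k-o(1)$.

For instance, take $w=L-4$ and $\delta=2/L$. Up to $o(1)$, the optimal number of bits per subblock is
$3\log L-\log24\approx3\log L-4.58$. The concatenation bound in \eqref{eq:sandwich} gives $3\log L-6$, and the Gilbert--Varshamov bound
gives at most $3\log L-6.58$.
\end{example}

\begin{remark}
The SECC rate bounds in~\cite[Sec.~IV]{KTM19} concern the range $\delta<2/L$, and take $\tilde\cS$ to be $\cS(m,L,w)$ or $\cS(m,L,w-1)$.
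For fixed $k$ and $0<s<1$, they exceed the true value by $(s+o(1))\log L$ and $(1+o(1))\log L$ bits per subblock, respectively.
By Theorem~\ref{thm:rate}, an asymptotically optimal choice of $\tilde\cS$ \emph{raises} the threshold to $w+1$ in a fraction $s$ of the subblocks.
\end{remark}

\section{Concluding Remarks}

For $L/2\le w<L$, the generalized sphere-packing bound determines the redundancy of optimal single-error-correcting SECCs to within
$\log44<5.5$ bits. For $w=L-1$, it gives the order of magnitude of the code size for every fixed number $t\le m$ of errors.
For fixed $L-w$ and $\delta\le2/L$, it gives the rates of both CSCCs and SECCs up to $o(1)$ bits per subblock as $L\to\infty$.

Three questions remain open. We do not know whether the factor $2e$ in Theorem~\ref{thm:single} can be removed.
We have not extended Theorem~\ref{thm:several} to $L-w\ge2$ and $t\ge2$ with constants independent of $L$.
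Finally, for $1<s<k-1$, the two ends of \eqref{eq:sandwich} differ by a positive constant, which is at most $\Lambda(s)$,
and we do not know whether the upper end is attained.

\appendix[Proof of Lemma~\ref{lem:sumrank}]

We follow the approach of~\cite{BC24}, writing the reduced norm as an explicit determinant.
The facts on function fields and constant field extensions that we use can be found in~\cite{Stichtenoth09}.

Let $F$ be the given function field, and let $Q$ be one of its rational places.
Choose $\beta\equiv1\pmod k$ with $2g+1\le\beta\le2g+k$. By the Riemann--Roch theorem, some $\varphi\in F$ has pole divisor $\beta Q$.
It has at most $\beta$ zeros, so there are distinct rational places $P_1,\ldots,P_m\ne Q$ with $\varphi(P_b)\ne0$.

Let $\K=\F_{T^k}$, and let $E=\K\otimes_{\F_T}F$ be the constant field extension.
The map $\theta(z)=z^T$ on $\K$ extends to an automorphism of $E$ that fixes $F$.
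Each rational place of $F$ has a unique extension to $E$, which is unramified, rational over $\K$ and fixed by $\theta$.
We use the same name for it. Write $\deg f$ for the pole order of $f\in E$ at $Q$, with $\deg0=-\infty$.

\emph{The code.} Put $a=\floor{(J-(k-1)\beta)/k}$ and $V=\K\otimes_{\F_T}{\mathcal L}(aQ)$, where ${\mathcal L}(aQ)$ is the Riemann--Roch space in $F$.
By Riemann's inequality,
\begin{equation}\label{eq:dim}
\dim_{\F_T}V^k\ge k^2(a+1-g)\ge kJ-k(k-1)\beta-k^2g\ge kJ-k^2(3g+k).
\end{equation}
For each $b$, choose $\eta_b\in\K$ whose norm to $\F_T$ is $\varphi(P_b)$, and let $\theta_b(z)=\eta_b\theta(z)$.
Given $f=(f_0,\ldots,f_{k-1})\in V^k$, define the $\F_T$-linear map
\[
Z_b(f):\K\to\K,\qquad z\mapsto\sum_{i=0}^{k-1}f_i(P_b)\,\theta_b^{\,i}(z).
\]
After fixing a basis of $\K$, this is a $k\times k$ matrix over $\F_T$. Let $\cZ$ be the image of the $\F_T$-linear map
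$f\mapsto(Z_1(f),\ldots,Z_m(f))$. We show that
\begin{equation}\label{eq:goal}
\sum_{b=1}^m\dim\ker Z_b(f)\le J\qquad\mbox{whenever }f\ne0.
\end{equation}
As $J<km$, this also shows that the map is injective, and the lemma follows from \eqref{eq:dim}.

\emph{A matrix over $E$.} Index rows and columns by $0,\ldots,k-1$, and define $N(f)\in E^{k\times k}$ by
\[
N(f)_{j,\ell}=\begin{cases}\theta^j(f_{\ell-j}),&\mbox{if }\ell\ge j,\\ \varphi\,\theta^j(f_{\ell-j+k}),&\mbox{if }\ell<j.\end{cases}
\]
Equivalently, $N(f)=\sum_i\operatorname{diag}(f_i,\theta f_i,\ldots,\theta^{k-1}f_i)\,\Pi^i$, where
$\Pi(v_0,\ldots,v_{k-1})=(v_1,\ldots,v_{k-1},\varphi v_0)$.

We claim that the value of $N(f)$ at $P_b$ has the same rank as $Z_b(f)$. Extend scalars to $\K$, and identify
$\K\otimes_{\F_T}\K$ with $\K^k$ through $c\otimes z\mapsto(c\,\theta^jz)_j$.
Multiplication by $f_i(P_b)$ becomes the diagonal matrix with entries $\theta^j(f_i(P_b))$.
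The map $\theta_b$ becomes the weighted cyclic shift $(v_j)_j\mapsto(\theta^j(\eta_b)\,v_{j+1})_j$, with indices modulo $k$.
Its weights have product $\varphi(P_b)\ne0$, so conjugation by a suitable diagonal matrix turns it into the value of $\Pi$ at $P_b$.
This conjugation does not change diagonal matrices, and the claim follows.

\emph{Counting zeros.} Let $f\ne0$, and put $\mu_i=\deg f_i+i\beta/k$. Since $\beta$ is coprime to $k$, the finite values $\mu_i$ are distinct modulo one.
So their maximum is attained at a unique index $i^*$. From the definition of $N(f)$,
\[
\deg N(f)_{j,\ell}=\mu_{(\ell-j)\bmod k}-(\ell-j)\beta/k.
\]
In the expansion of $\det N(f)$, the term of a permutation $\pi$ therefore has degree $\sum_j\mu_{(\pi(j)-j)\bmod k}$.
The cyclic shift by $i^*$ is the only permutation that maximizes this sum. Hence $\det N(f)\ne0$, and
\[
\deg\det N(f)=k\mu_{i^*}\le ka+(k-1)\beta\le J.
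\]
The determinant has no pole other than $Q$, so it has at most $J$ zeros, counted with multiplicity.
By the Smith normal form over the valuation ring of $P_b$, its order at $P_b$ is at least the corank of the value of $N(f)$ at $P_b$.
By the claim, this corank is $\dim\ker Z_b(f)$. Summing over $b$ proves \eqref{eq:goal}.\hfill\IEEEQED

\end{document}
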